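# SHORT PROOFS FOR THE BOOTSTRAP IN REGRESSION WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear model with nonrandom design, $n$ observations and $p$ parameters, whose errors are independent and have a fixed common law with mean zero and finite positive variance. Short, self-contained proofs are given for the results of Bickel and Freedman on bootstrapping contrasts. Resampling the centered residuals is valid if and only if $p/n\to0$. Sufficiency comes from one explicit coupling, and necessity from one concentration lemma. When $p/n$ has a limit in $(0,1)$, the same lemma shows that rescaling the residuals fails in the two cases those authors studied. In one, the errors are normal and the leverages have a nondegenerate limiting distribution. In the other, the leverages are asymptotically equal and the errors are symmetric and not normal; here finite moments of all orders are assumed, in place of a finite Laplace transform.

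KEY WORDS AND PHRASES: *Residual bootstrap, Contrasts, Quantile coupling, Efron–Stein inequality.*

## 1. INTRODUCTION

This note returns to Bickel and Freedman (1983), cited below as BF. Their main result is that the bootstrap works for contrasts when $p/n\to0$ (BF Theorem 1.2) and fails otherwise (BF Theorems 3.1 and 3.2). Both halves are proved here from first principles. The model is

$$Y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix of rank $p<n$, and

$$\varepsilon_1,\dots,\varepsilon_n \text{ are independent with law } F, \text{ of mean } 0 \text{ and variance } \sigma^2\in(0,\infty). \tag{1.2}$$

As $n\to\infty$, the law $F$ stays fixed, while $p$, $X$ and $\beta$ may change.

The original proof of validity draws on the theory of Mallows metrics in Bickel and Freedman (1981), and on two arguments of Freedman (1981), one for the centered residuals and one for the variance estimate. Lopes (2014) follows the same route for ridge regression. The proof below keeps the underlying idea, which is to couple bootstrap errors with true errors. The coupling is written down once, and all three assertions of the theorem are read off from it. No property of the metrics is needed beyond their definitions.

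The larger saving is in the proof of failure. BF use Cramér's decomposition theorem, empirical Laplace transforms, estimates for triple sums of entries of a projection, the Marcinkiewicz inequality, and the matching of cumulants of all orders. These are replaced by the Efron–Stein inequality and a comparison of characteristic functions at one or two points.

### Notation

Let $H=X(X^TX)^{-1}X^T$ and $\Gamma=I-H$. The least squares estimate is $\hat\beta$, and the residual vector is $\hat\varepsilon=\Gamma\varepsilon$. Write $\hat F_n$ for the empirical distribution of the centered residuals. Given the data, draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from $\hat F_n$, and let $\hat\beta^*$ be the least squares estimate computed from $X\hat\beta+\varepsilon^*$. Probability and expectation given the data are denoted $P^*$ and $E^*$. The two estimates of scale are

$$s=\|\Gamma\varepsilon\|/\sqrt{n-p},\qquad s^*=\|\Gamma\varepsilon^*\|/\sqrt{n-p}.$$

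A ratio with zero denominator is taken to be $0$.

Contrasts are always normalized so that $c^T(X^TX)^{-1}c=1$. Then $a=X(X^TX)^{-1}c$ is a unit vector, and

$$c^T(\hat\beta-\beta)=a^T\varepsilon,\qquad c^T(\hat\beta^*-\hat\beta)=a^T\varepsilon^*. \tag{1.3}$$

The Mallows distance $d_2(\mu,\nu)$ is the infimum of $(E\|U-U'\|^2)^{1/2}$ over pairs with laws $\mu$ and $\nu$. The Lévy–Prokhorov distance is $d_{LP}$. By its definition, $d_{LP}(\mu,\nu)\le\eta$ if some such pair has $P\{|U-U'|>\eta\}\le\eta$.

### The coupling

Let $q(u)=\inf\{x:F(x)\ge u\}$. Take $V_1,\dots,V_n$ uniform on $(0,1)$, independent of each other and of the data. Let $J_i$ be the index of the $\lceil nV_i\rceil$-th smallest of $\varepsilon_1,\dots,\varepsilon_n$, with ties broken by index. Put

$$\varepsilon_i^*=\hat\varepsilon_{J_i}-\frac1n\sum_j\hat\varepsilon_j,\qquad \varepsilon_i'=q(V_i).$$

Given the data, the $J_i$ are independent and uniform on $\{1,\dots,n\}$. So $\varepsilon^*$ is a bootstrap sample, while $\varepsilon'$ is a copy of $\varepsilon$ independent of the data. The differences $\varepsilon_i^*-\varepsilon_i'$ are conditionally independent and identically distributed, with mean $0$. Call their conditional variance $\Delta^2$. For any nonrandom matrix $M$ with $n$ columns,

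$$E^*\|M(\varepsilon^*-\varepsilon')\|^2=\Delta^2\operatorname{trace}MM^T. \tag{1.4}$$

**Lemma 1.1.** *Under (1.1-2), $(E\Delta^2)^{1/2}\le\sigma\sqrt{p/n}+\omega_n$, where $\omega_n$ depends only on $F$ and $n$, and $\omega_n\to0$.*

*Proof.* Write $J=J_1$. A variance is at most a second moment, so $\Delta^2\le E^*(\hat\varepsilon_J-\varepsilon_1')^2$. Also

$$E(\hat\varepsilon_J-\varepsilon_J)^2=E\|H\varepsilon\|^2/n=\sigma^2p/n.$$

Minkowski's inequality gives the bound, with $\omega_n^2=E(\varepsilon_J-\varepsilon_1')^2$.

Given $V_1=u$, the variable $\varepsilon_J$ is the sample $u$-quantile of the errors. If $q$ is continuous at $u$ and $x<q(u)<y$, then $F(x)<u<F(y)$. So this sample quantile tends to $q(u)$ in probability, by the law of large numbers. Since $q$ has only countably many discontinuities, $\varepsilon_J-\varepsilon_1'\to0$ in probability. Both $\varepsilon_J$ and $\varepsilon_1'$ have law $F$ for every $n$, so the squared differences are uniformly integrable. Hence $\omega_n\to0$. ∎

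The next result is BF Theorem 1.2.

**Theorem 1.1.** *Assume (1.1-2), and let $p/n\to0$. The following hold in probability, (a) and (c) uniformly in $c$.*

*(a) The $d_2$-distance from the conditional law of $c^T(\hat\beta^*-\hat\beta)$ to the law of $c^T(\hat\beta-\beta)$ tends to $0$.*

*(b) The conditional law of $s^*$ tends weakly to the point mass at $\sigma$.*

*(c) The $d_{LP}$-distance from the conditional law of $c^T(\hat\beta^*-\hat\beta)/s^*$ to the law of $c^T(\hat\beta-\beta)/s$ tends to $0$.*

*Proof.* By the lemma, $E\Delta^2\to0$.

*Claim (a).* By (1.3), and (1.4) with $M=a^T$, the distance is at most $\Delta$ for every $c$.

*Claim (b).* Let $s'=\|\Gamma\varepsilon'\|/\sqrt{n-p}$. By (1.4) with $M=\Gamma/\sqrt{n-p}$,

$$E^*(s^*-s')^2\le\Delta^2.$$

Now $(n-p)s'^2=\|\varepsilon'\|^2-\|H\varepsilon'\|^2$, and the last term has mean $\sigma^2p=o(n)$. So $s'\to\sigma$ in probability, by the law of large numbers, and therefore $s^*\to\sigma$ in probability. Thus $P^*\{|s^*-\sigma|>\eta\}$ has mean tending to $0$, for each $\eta>0$.

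*Claim (c).* Put $R^*=a^T\varepsilon^*/s^*$ and $R'=a^T\varepsilon'/s'$. Given the data, these have the two laws in question. On the event $D=\{\min(s^*,s')\ge\sigma/2\}$,

$$|R^*-R'|\le\frac2\sigma\,|a^T(\varepsilon^*-\varepsilon')|+\frac4{\sigma^2}\,|a^T\varepsilon'|\,|s^*-s'|.$$

By Cauchy–Schwarz, the right side has conditional mean at most $6\Delta/\sigma$. Hence

$$P^*\{|R^*-R'|>\eta\}\le P^*(D^c)+6\Delta/(\sigma\eta).$$

This bound does not involve $c$, and tends to $0$ in probability. ∎

The quantile coupling is classical. Its optimality (Bickel and Freedman, 1981, Lemma 8.2) identifies $\omega_n^2$ with $E\,d_2(F_n,F)^2$, where $F_n$ is the empirical law of the errors, but that fact was not used above. Identity (1.4) is the calculation behind their Lemma 8.9. The comparison of residuals with errors through $H\varepsilon$ is from Freedman (1981).

The coupling also handles the whole vector $(X^TX)^{1/2}(\hat\beta-\beta)$. Take $M=(X^TX)^{-1/2}X^T$ in (1.4). The squared $d_2$-distance between the true and bootstrap laws then has mean at most $2\sigma^2p^2/n+2p\omega_n^2$. This tends to $0$ under the conditions of BF, namely $p^2/n\to0$ and $p\omega_n^2\to0$.

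## 2. EXAMPLES

Three one-way layouts, adapted from BF, show what the proofs must do. Let $\phi$ be the characteristic function of $F$.

*Example 2.1.* Take two groups, of sizes $2$ and $n-2$. The normalized error in the first group mean is $(\varepsilon_1+\varepsilon_2)/\sqrt2$ for every $n$. Theorem 1.1 applies, although this contrast need not be close to normal. That is why the proof uses a coupling and not the central limit theorem.

*Example 2.2.* Take $n/2$ groups of size $2$, and errors $\pm1$, so $\phi(t)=\cos t$. Multiply the residuals by $\sqrt2$ to restore their variance. Their empirical characteristic function tends to

$$\psi(t)=\cos^2(t/\sqrt2)=\phi(t)+t^4/24+O(t^6).$$

So $\psi>\phi>0$ for small $t\neq0$. This inequality survives multiplication. A normalized group mean has characteristic function $\phi(t/\sqrt2)^2$, and the bootstrap gives the larger value $\psi(t/\sqrt2)^2$ in the limit. Theorem 3.3 is proved in this way.

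*Example 2.3.* Put half the observations in pairs and the rest in one group, with standard normal errors. The empirical characteristic function of the residuals tends to $\psi(t)=\frac12(e^{-t^2/4}+e^{-t^2/2})$. Here $\psi(2t)>\psi(t)^4$ for $t\ne0$, whereas a centered normal law gives equality. This inequality also survives multiplication, and it survives a change of scale. Theorem 3.2 is proved in this way.

## 3. THE FAILURE OF THE BOOTSTRAP

To treat several schemes together, let $\hat F_n$ now be the empirical law of the entries of $A\varepsilon$, and draw $\varepsilon^*$ from it. Here $A=A_n$ is a nonrandom $n\times n$ matrix with

$$\mathbf 1^TA=0, \tag{3.1}$$

$$\|A-\gamma\Gamma\|_{\rm Fr}^2=o(n)\quad\text{for a constant }\gamma>0, \tag{3.2}$$

where $\mathbf 1$ is the vector of ones and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm.

Let $C=I-\mathbf 1\mathbf 1^T/n$, so $\|C\Gamma-\Gamma\|_{\rm Fr}\le1$. The centered residuals correspond to $A=C\Gamma$, with $\gamma=1$. Multiplying them by constants $\gamma_n\to\gamma$ preserves (3.1-2). In particular, if $p/n\to\alpha<1$, the usual factor $\sqrt{n/(n-p)}$ gives $\gamma=(1-\alpha)^{-1/2}$.

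The following lemma carries all the probability in this section. Its short proof is in the appendix. Let $\mathcal G$ be the class of real $C^2$ functions $g$ with $g(0)=g'(0)=0$ and $|g''|\le1$. For $x\in\mathbb R^n$, put $f_g(x)=n^{-1}\sum_i g(x_i)$.

**Lemma 3.1.** *Assume (1.1-2). If the nonrandom matrices $A$ and $B$ both satisfy (3.2), with the same $\gamma$, then*

$$\delta_n=\sup_{g\in\mathcal G}E\,\big|f_g(A\varepsilon)-Ef_g(B\varepsilon)\big|\to0.$$

Two consequences will be used. First take $g(x)=x^2/2$ and $B=\gamma\Gamma$. The variance $\hat\sigma^2$ of $\hat F_n$ then satisfies

$$\hat\sigma^2-\gamma^2\sigma^2(1-p/n)\to0\quad\text{in probability}. \tag{3.3}$$

Next, let $\hat\phi$ be the characteristic function of $\hat F_n$, and let

$$\psi(t)=\frac1n\sum_i\prod_j\phi(B_{ij}t)$$

be that of a randomly chosen entry of $B\varepsilon$. Both laws have mean $0$. For $t\ne0$, the real and imaginary parts of $(e^{\mathrm itx}-1-\mathrm itx)/t^2$ belong to $\mathcal G$. So $E|\hat\phi(t)-\psi(t)|\le2\delta_nt^2$.

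For a nonrandom unit vector $a$, put

$$\chi(t)=\prod_j\phi(a_jt),\qquad \chi^*(t)=\prod_j\hat\phi(a_jt),\qquad \bar\chi(t)=\prod_j\psi(a_jt).$$

The first two are the characteristic functions of $a^T\varepsilon$ and, given the data, of $a^T\varepsilon^*$. All factors have modulus at most $1$, and $\sum a_j^2=1$. Changing one factor at a time therefore gives

$$E|\chi^*(t)-\bar\chi(t)|\le2\delta_nt^2. \tag{3.4}$$

Say that random laws $\mu_n$ *stay away* from $\nu_n$ if, for some $\eta>0$, their Lévy distance exceeds $\eta$ with probability tending to $1$. Staying away from a class of laws is defined in the same way.

To prove this, it suffices to find a fixed weakly continuous functional $T$ and constants $\eta',K>0$ such that, with probability tending to $1$,

$$|T(\mu_n)-T(\nu_n)|\ge\eta',\quad\text{and one of the two laws has second moment at most }K. \tag{3.5}$$

Indeed, suppose some pairs of laws satisfying (3.5) had Lévy distances tending to $0$. By tightness, a subsequence of the pairs would have a common weak limit, contradicting the continuity of $T$.

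**Theorem 3.1.** *Assume (1.1-2) and $p/n\ge\alpha>0$, and resample the centered residuals. Then $\hat F_n$ stays away from $F$. For every nonrandom sequence of contrasts, the conditional law of $c^T(\hat\beta^*-\hat\beta)$ stays away from the law of $c^T(\hat\beta-\beta)$.*

*Proof.* Given the data, $a^T\varepsilon^*$ has mean $0$ and variance $\hat\sigma^2$. So by (3.3), with probability tending to $1$,

$$|\chi^*(t)|\ge1-\tfrac12\hat\sigma^2t^2\ge1-\tfrac12(1-\alpha/2)\sigma^2t^2.$$

On the other hand, $|\phi(t)|\le\exp\{-\frac12(1-\alpha/4)\sigma^2t^2\}$ in a neighborhood of $0$. The same bound holds there for $|\chi(t)|$, whatever the unit vector $a$. At a small fixed $t>0$, the lower bound exceeds the upper bound. This gives (3.5), with $T$ the modulus of the characteristic function at $t$. For $\hat F_n$ itself, take $a=(1,0,\dots,0)^T$. ∎

By passing to subsequences, Theorems 1.1 and 3.1 show that $p/n\to0$ is necessary and sufficient for assertion (a) of Theorem 1.1. The variance deficit used here is familiar; see BF Example 2.2 and El Karoui and Purdom (2018). The remaining two theorems cover residuals whose variance has been corrected.

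From now on, suppose $p/n\to\alpha\in(0,1)$. Suppose also that the empirical law $\lambda_n$ of $\Gamma_{11},\dots,\Gamma_{nn}$ converges weakly to $\lambda$, which then has mean $1-\alpha$. As in BF, the bad contrast will be a fitted value. Choose $h$ to maximize $H_{hh}$, so that $H_{hh}\ge p/n$. Let $c^T$ be row $h$ of $X$, divided by $\sqrt{H_{hh}}$. Call this the *leverage contrast*. For large $n$ it has

$$a_h=\sqrt{H_{hh}}\ge\sqrt\alpha/2. \tag{3.6}$$

**Theorem 3.2.** *Let $F$ be $N(0,\sigma^2)$, let $\lambda$ be nondegenerate, and let $A$ satisfy (3.1-2). Then $\hat F_n$ converges weakly in probability to the mixture $\int N(0,\gamma^2\sigma^2x)\,\lambda(dx)$. For the leverage contrast, the conditional law of $c^T(\hat\beta^*-\hat\beta)$ stays away from the class of all normal laws.*

*Proof.* Take $B=\gamma\Gamma$. Since $\sum_j\Gamma_{ij}^2=\Gamma_{ii}$,

$$\psi(t)=\int e^{-\gamma^2\sigma^2xt^2/2}\,\lambda_n(dx).$$

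This converges, locally uniformly, to the characteristic function $\psi_\infty$ of the mixture. By (3.3-4), every subsequence has a further one along which, almost surely, $\hat\sigma^2$ is bounded and $\hat\phi(t)\to\psi_\infty(t)$ for all rational $t$. The first assertion follows by tightness.

Jensen's inequality gives $\psi(2t)\ge\psi(t)^4$. For $\psi_\infty$ the inequality is strict when $t\ne0$, because $\lambda$ is nondegenerate. So there is an $\eta>0$ such that $\psi(2t)\ge(1+\eta)\psi(t)^4$ on $[\sqrt\alpha/2,1]$ for large $n$. Multiply over $t=a_j$, and use (3.6) for $j=h$:

$$\bar\chi(2)-\bar\chi(1)^4\ge\eta\,\bar\chi(1)^4\ge\eta\,e^{-2\gamma^2\sigma^2}.$$

The last step holds because $\lambda_n$ is carried by $[0,1]$.

For a law $\mu$ with characteristic function $\chi_\mu$, put $T(\mu)=|\chi_\mu(2)|-|\chi_\mu(1)|^4$. This vanishes on every normal law. So (3.3-4) give (3.5), simultaneously for all normal $\nu_n$. ∎

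**Theorem 3.3.** *Let $F$ be non-normal, with finite moments of all orders. Let $\lambda$ be the point mass at $1-\alpha$, and let $A$ satisfy (3.1-2) with $\gamma=(1-\alpha)^{-1/2}$.*

*(a) $\hat F_n$ stays away from $F$.*

*(b) If $F$ is also symmetric, then for the leverage contrast the conditional law of $c^T(\hat\beta^*-\hat\beta)$ stays away from the law of $c^T(\hat\beta-\beta)$.*

*Proof.* Fix $\theta\in(0,1)$ with $\theta^2>\max(\alpha,1-\alpha)$. For all but $o(n)$ indices $i$,

$$1-\theta^2\le\Gamma_{ii}\le\theta^2.$$

For such $i$, let row $i$ of $B$ be row $i$ of $\Gamma$ divided by $\sqrt{\Gamma_{ii}}$. Its diagonal entry has square $\Gamma_{ii}$, and the squares of its other entries sum to $1-\Gamma_{ii}$. Fill the remaining rows with $n^{-1/2}$. For large $n$, every row of $B$ is then a unit vector with entries at most $\theta$ in absolute value. Condition (3.2) holds for $B$, since

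$$\frac1n\|B-\gamma\Gamma\|_{\rm Fr}^2\le\int(1-\gamma\sqrt x)^2\,\lambda_n(dx)+o(1)\to0.$$

A normal law is determined by its moments, so $F$ has a first nonzero cumulant of order $k\ge3$. Thus, as $t\to0$,

$$\phi(t)=\exp\{-\tfrac12\sigma^2t^2+\kappa t^k+o(|t|^k)\},$$

with a complex constant $\kappa\ne0$. Each row of $B$ has $\sum_jB_{ij}^2=1$ and $\sum_j|B_{ij}|^k\le\theta$. Multiply the expansions of $\phi(B_{ij}t)$ over $j$, and average over $i$. Uniformly in large $n$, this gives

$$|\psi(t)-e^{-\sigma^2t^2/2}|\le(\theta+o(1))|\kappa||t|^k,\qquad\text{whereas}\qquad \phi(t)-e^{-\sigma^2t^2/2}=(\kappa+o(1))t^k.$$

Fix $\rho\in(\theta,1)$. There is then a $\tau\in(0,1/\sigma]$ such that, for all large $n$,

$$|\psi(t)-\phi(t)+\kappa t^k|\le\rho|\kappa||t|^k\qquad\text{for }|t|\le\tau. \tag{3.7}$$

*Claim (a).* By (3.7), $|\psi(\tau)-\phi(\tau)|\ge(1-\rho)|\kappa|\tau^k$. Since $\hat\phi(\tau)-\psi(\tau)\to0$ in probability, (3.5) holds with $T(\mu)=\chi_\mu(\tau)$.

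*Claim (b).* Now $k$ is even and $\kappa$ is real. The functions $\phi,\psi,\chi,\bar\chi$ belong to symmetric laws of variance $\sigma^2$. So on $[-\tau,\tau]$ they are real and lie in $[\frac12,1]$.

Suppose $\kappa<0$. Then (3.7) gives $\psi(t)\ge\phi(t)+(1-\rho)|\kappa|t^k$ on that interval. Hence

$$\bar\chi(\tau)-\chi(\tau)\ge\{\psi(a_h\tau)-\phi(a_h\tau)\}\prod_{j\ne h}\phi(a_j\tau)\ge\tfrac12(1-\rho)|\kappa|(a_h\tau)^k.$$

If $\kappa>0$, exchange the roles of $\phi$ and $\psi$. In either case, $|\bar\chi(\tau)-\chi(\tau)|$ is bounded away from $0$, by (3.6). So (3.4) gives (3.5), with $T(\mu)=|\chi_\mu(\tau)|$. ∎

### Notes

1. Theorem 3.2 contains BF Theorem 3.1, including its assertion about scaling. Theorem 3.1 contains both conclusions of BF Theorem 3.2, without the extra hypotheses on $F$ and $\lambda$. Theorem 3.3 gives the extension to scaled and standardized residuals stated in their Note 5. Their hypothesis (a) excludes normal $F$, their (b) implies finite moments, and their (c) is symmetry.

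2. Standardized residuals satisfy (3.1-2) when $\lambda$ is degenerate, with $\gamma=(1-\alpha)^{-1/2}$. Let $\ell_i$ be the length of row $i$ of $C\Gamma$, and form $N$ by dividing each nonzero row by its length. Since $\sum_i(\ell_i-\sqrt{\Gamma_{ii}})^2\le\|C\Gamma-\Gamma\|_{\rm Fr}^2\le1$,
$$\|N-\gamma C\Gamma\|_{\rm Fr}^2\le\sum_i(1-\gamma\ell_i)^2=o(n).$$
So both $N$ and $CN$ satisfy (3.2), and $CN$ satisfies (3.1).

3. The centering condition (3.1) can be dropped. If $A$ satisfies (3.2), so does $CA$. Using $A$ in place of $CA$ translates $\hat F_n$ by $\mathbf 1^TA\varepsilon/n$, whose second moment tends to $0$ by (3.2). It also translates the bootstrap law of each contrast. That changes neither the modulus of its characteristic function nor its distance from the class of normal laws, and only these were used.

4. The use of characteristic functions, and the plan of replacing $\hat F_n$ by its expectation, come from BF. The shrinking of higher cumulants behind (3.7) is the well-known "supernormality" of residuals (Gnanadesikan, 1977). Mammen (1996) studies a related bias. The Efron–Stein inequality has been used in regression with many parameters by El Karoui (2013), among others.

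5. BF Theorem 1.3 states without proof that the conditional law of $s^*$ concentrates at $\sigma$ whenever $n-p\to\infty$. It is not used or claimed here. For unscaled residuals it cannot hold when $p/n\to\alpha>0$, because $E^*s^{*2}=\hat\sigma^2\to(1-\alpha)\sigma^2$ in probability.

## APPENDIX

The Efron–Stein inequality is used in the following form (Efron and Stein, 1981; Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Let $Z$ be a square-integrable function of independent variables $\xi_1,\dots,\xi_n$. For each $j$, let $Z_j$ be a square-integrable function of these variables with $\xi_j$ omitted. Then

$$\operatorname{Var}Z\le\sum_jE(Z-Z_j)^2.$$

*Proof of Lemma 3.1.* Write $f=f_g$; all bounds below are uniform in $g$. We have $\|\nabla f(x)\|\le\|x\|/n$, and the Hessian of $f$ has operator norm at most $1/n$. In particular,

$$|f(x)-f(y)|\le(\|x\|+\|y\|)\,\|x-y\|/n. \tag{A.1}$$

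Let $\xi_j=\varepsilon_j1\{|\varepsilon_j|\le n^{1/4}\}$, and put $W=\gamma\Gamma\xi$ and $Z=f(W)$. Then $E\|W\|^2=O(n)$. Also $E\|A\varepsilon-W\|^2=o(n)$, by (3.2) and because $E(\varepsilon_1-\xi_1)^2\to0$. So (A.1) and Cauchy–Schwarz give $E|f(A\varepsilon)-Z|\to0$. The same holds for $B$. It remains to show that $\operatorname{Var}Z\to0$.

Obtain $Z_j$ from $Z$ by setting $\xi_j=0$. This changes $W$ by $\gamma\xi_j$ times column $j$ of $\Gamma$, and that column has length at most $1$. Put $z=\Gamma\nabla f(W)$, so that $\|z\|\le\gamma\|\xi\|/n$. By Taylor's formula at $W$,

$$|Z-Z_j|\le\gamma|\xi_j||z_j|+\frac{\gamma^2\xi_j^2}{2n}\le n^{1/4}\Big(\gamma|z_j|+\frac{\gamma^2|\xi_j|}{2n}\Big).$$

Therefore

$$\sum_j(Z-Z_j)^2\le n^{1/2}\Big(\frac{3\gamma^2\|\xi\|}{2n}\Big)^2.$$

Since $E\|\xi\|^2\le n\sigma^2$, the Efron–Stein inequality gives $\operatorname{Var}Z\le\frac94\gamma^4\sigma^2n^{-1/2}$. ∎
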